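# Where to cut the predictor: optimally robust estimation of AUC and latent $R^2$ under the Semiparametric Gaussian Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Semiparametric Gaussian Copula (SGC), the Area Under the Curve (AUC) and the latent $R^2$ of a binary outcome and a continuous predictor can be recovered from the $2\times2$ table formed by cutting the predictor at its median. Dey and Zipunnikov (2019) proposed this Quadrant estimator as a robust version of AUC. We ask whether the median is the right place to cut, and whether any other use of the data could be more robust. We prove that every bounded influence function is dominated by that of a single $2\times2$ table. We also find the exact total variation distance between two SGC distributions when the transformation of the predictor is unknown. Three applications follow: i) we determine the limiting minimax error for AUC and latent $R^2$, with its constant, at every contamination level; ii) we find the cut with the smallest first-order bias among all Fisher-consistent estimators, and show that it is the median only when the prevalence is one half; iii) we show that this cut always improves on the sensitivity of the ordinary AUC by a factor exceeding $\sqrt2$, whereas the Quadrant estimator can be arbitrarily more sensitive than the ordinary AUC. In the rare-outcome limit, the Quadrant estimator is the more sensitive of the two once AUC exceeds $\Phi\{(\log 2)^{1/2}\}\approx0.797$.

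## 1. Introduction

AUC is a rank statistic, so the magnitude of an outlier has little effect on it. It is still vulnerable to mislabelled or misplaced observations, especially when cases are rare. A model can reduce this vulnerability, because it allows AUC to be inferred from whichever features of the data are hardest to distort. The SGC of Liu et al. (2012), extended to binary variables by Fan et al. (2017), is such a model. Dey and Zipunnikov (2019) used it to link AUC, a latent $R^2$ and four rank statistics. On the evidence of simulations, they recommended the Quadrant correlation for robust estimation of AUC.

For two continuous variables, this choice has theoretical support. The Quadrant correlation has optimal bias properties among product-moment correlations of transformed variables (Huber, 1981, Ch. 8; Raymaekers and Rousseeuw, 2021), and Croux and Dehon (2010) compare its influence function with those of the Kendall and Spearman correlations. For mixed data, Welz (2026) constructs robust polyserial estimators assuming a normal predictor, and Wei et al. (2026) study robust polychoric estimators for surveys. Optimal influence functions are well understood in parametric models (Hampel et al., 1986; Rieder, 1994), and Hable et al. (2010) approximate semiparametric ones through parametric models. To our knowledge, neither the most robust estimator nor the exact minimax error has been found for a binary-continuous pair.

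Two features make this problem different. An unbalanced outcome destroys the symmetry that singles out the median. In addition, the unknown transformation allows contamination to be partly disguised as a change of scale.

We solve the problem with both the prevalence and the transformation unknown. Our first main result says that dichotomizing the predictor loses no robustness, provided that the cut is well placed. Our second gives the exact amount of contamination needed to confuse two parameter values. Together they yield optimal estimators and lower bounds that match them.

Section 2 introduces estimators based on one cut. Section 3 states the two main results, and Section 4 applies them. Section 5 gives numerical values, and Section 6 discusses limitations. Proofs are collected in the Appendix.

## 2. AUC and Cut Estimators

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. For a distribution $Q$ of $(Y,X)$ on $\{0,1\}\times\mathbb R$, let $p_Q=Q(Y=1)$ and $Qf=\int f\,dQ$. Total variation distance is $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

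**Definition 1.** Let $\theta=(r,p)\in[0,1]\times(0,1)$ and $\Delta=\Phi^{-1}(1-p)$. Let $(U,V)$ be standard bivariate normal with correlation $r$, and let $h$ be continuous and strictly monotone. The **SGC distribution** $P_{\theta,h}$ is the law of $(Y,X)=(1\{U>\Delta\},h(V))$. We write $P_\theta$ when $h$ is the identity.

Decreasing $h$ accounts for negative association. Put $s=(1-r^2)^{1/2}$, and let $C(p,q,r)$ be the Gaussian copula. The latent $R^2$ is $r^2$, and the bridge of Fan et al. (2017) and Dey and Zipunnikov (2019) gives the AUC as

$$A(r,p)=\frac12+\frac{C(p,1/2,r/\sqrt2)-p/2}{p(1-p)}. \tag{1}$$

We treat both through a general **target** $g(r,p)$. It is assumed continuously differentiable on $(0,1)^2$, with partial derivatives $g_r>0$ and $g_p$.

**Definition 2.** A functional $T$ is **Fisher consistent** if $T(P_{\theta,h})=g(\theta)$ for all $\theta\in(0,1)^2$ and all $h$. Its **sensitivity** at $P$ is

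$$\gamma(T,P)=\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-1}\sup_{\mathrm{TV}(Q,P)\le\varepsilon}|T(Q)-T(P)|.$$

Thus replacing a small fraction $\varepsilon$ of the population can move $T$ by about $\gamma\varepsilon$.

**Definition 3.** For $t\in\mathbb R$, put $q=\Phi(-t)$. Let $K_Q(q)$ be the $Q$-probability of being a case and lying in the top fraction $q$ of $X$, with ties split proportionally. Solve $C(p_Q,q,\hat r)=K_Q(q)$ for $\hat r\in[-1,1]$. The **cut estimator** is $T_t(Q)=g(|\hat r|,p_Q)$. To fix the orientation, we first replace $X$ by $-X$ if the calculation at $t=0$ gives $\hat r<0$.

Here $\hat r$ is the tetrachoric correlation of the $2\times2$ table. The Quadrant estimator of Dey and Zipunnikov is $T_0$.

For $\theta\in(0,1)^2$, define the following functions of $t$:

$$a=\frac{t-r\Delta}{s},\quad b=\frac{\Delta-rt}{s}=s\Delta-ra,\quad k=\Phi(-a),\quad c=\Phi(-b),\quad J=\frac{\phi(\Delta)\phi(a)}{s},\quad m=\frac{g_r}{J}.$$

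The partial derivatives of $C(p,q,r)$ in $p$, $q$ and $r$ are $k$, $c$ and $J$, respectively.

**Lemma 1.** *At $P_\theta$, the influence function of $T_t$ is*

$$\psi_t(y,v)=m\{(y-c)1(v>t)-ky-C(p,q,r)+cq+kp\}+g_p(y-p). \tag{2}$$

*For every $h$, its sensitivity at $P_{\theta,h}$ is*

$$S(t)=\max\{mc,\ m(1-c),\ mk-g_p,\ m(1-k)+g_p\}. \tag{3}$$

*The function $S$ is strictly convex. It has a unique minimizer $t^*(\theta)$, which is continuous in $\theta$.*

See Appendix A.1 for the proof.

## 3. Semiparametric Gaussian Copula under Contamination

### 3.1 One cut is enough

We first compare cut estimators with arbitrary regular estimators. By invariance, we may take the true $h$ to be the identity.

**Definition 4.** A bounded measurable function $\psi$ is an **influence function** for $g$ at $\theta\in(0,1)^2$ if $P_\theta\psi=0$ and

$$P_{\theta_\varepsilon,h_\varepsilon}\psi=g(\theta_\varepsilon)-g(\theta)+o(\varepsilon)$$

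whenever $\theta_\varepsilon$ is a smooth path through $\theta$ and $h_\varepsilon^{-1}(x)=x+\varepsilon w(x)$, with $w$ smooth and compactly supported.

This is the usual condition on the influence function of a regular asymptotically linear estimator (van der Vaart, 1998, Ch. 25). The estimator need not be based on ranks.

**Theorem 1.** *Let $\psi$ be any bounded influence function for $g$ at $\theta$. There is a cut $t\in\mathbb R$ such that, for both $y=0,1$ and all $v$,*

$$\operatorname{ess\,inf}\psi(y,\cdot)\ \le\ \psi_t(y,v)\ \le\ \operatorname{ess\,sup}\psi(y,\cdot).$$

The proof is in Appendix A.2. A single table is therefore at least as good as $\psi$ for upward and downward influence, among cases and among controls, all at once. In particular, cut estimators minimize Hampel's gross-error sensitivity $\operatorname{ess\,sup}|\psi|$, as well as its versions that weight the two classes differently.

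### 3.2 Bridging total variation and cost curves

We now turn to contamination that is not small. The cost curve of $Q$ (Drummond and Holte, 2006) is

$$B_Q(u)=\inf_I\{(1-u)\,Q(Y=1,X\notin I)+u\,Q(Y=0,X\in I)\},\qquad 0\le u\le1,$$

where $I$ ranges over half-lines of either direction, together with $\emptyset$ and $\mathbb R$. For a sample, it depends only on the ranks and labels.

**Definition 5.** Call $(e_0,e_1)$ **feasible** for $(Q,\tilde Q)$ if $e_0\ge(p_Q-p_{\tilde Q})_+$, $e_1\ge(p_{\tilde Q}-p_Q)_+$ and

$$B_{\tilde Q}(u)-B_Q(u)\le ue_0+(1-u)e_1\qquad(0\le u\le1).$$

Let $\delta(Q,\tilde Q)$ be the smallest feasible value of $e_0+e_1$. The **cost distance** is $d(Q,\tilde Q)=\max\{\delta(Q,\tilde Q),\delta(\tilde Q,Q)\}$.

At equal prevalences, $\delta$ is twice the height at $u=1/2$ of the least concave majorant of $B_{\tilde Q}-B_Q$. Feasible pairs add, so $d$ satisfies the triangle inequality. Taking $e_y=(\tilde Q-Q)^+(Y=y)$ shows that $d\le\mathrm{TV}$. On the SGC, $d$ does not depend on the transformations, and we write $d(\theta,\tilde\theta)$.

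**Theorem 2.** *For all $\theta=(r,p)$ and $\tilde\theta=(\tilde r,\tilde p)$ in $[0,1]\times(0,1)$, and every $h$,*

$$\inf_{\tilde h}\mathrm{TV}(P_{\theta,h},P_{\tilde\theta,\tilde h})=d(\theta,\tilde\theta).$$

*If $r\ge\tilde r$, the common value is $\delta(P_\theta,P_{\tilde\theta})$.*

The proof, in Appendix A.3, constructs the transformation. Comparing Bayes risks is the classical way to compute the deficiency between two dichotomies, where randomization is allowed (Torgersen, 1970). Feng et al. (2023) study a related minimal total variation distance, and Dimitriadis et al. (2023) study crossings of cost curves. The new point in Theorem 2 is that monotone bijections achieve the Bayes-risk bound.

## 4. Applications

### 4.1 Minimax error at a fixed contamination level

Let $\Theta\subset[0,1]\times(0,1)$ be compact. In this subsection $g$ need only be continuous on $\Theta$. Define

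$$\omega(x)=\max\{|g(\theta)-g(\tilde\theta)|:\ \theta,\tilde\theta\in\Theta,\ d(\theta,\tilde\theta)\le x\}.$$

We observe $n$ independent pairs from $Q$, with empirical distribution $Q_n$. Fix $\varepsilon\in(0,1)$ and consider two contamination models.

- Under **replacement**, $\mathrm{TV}(Q,P_{\theta,h})\le\varepsilon$, and we put $\varepsilon_*=2\varepsilon$.
- Under **Huber contamination**, $Q=(1-\varepsilon)P_{\theta,h}+\varepsilon H$ with $H$ arbitrary, and we put $\varepsilon_*=\varepsilon/(1-\varepsilon)$.

Let $M_n=\inf_{\hat g}\sup_{\theta\in\Theta,\,h,\,Q}E|\hat g-g(\theta)|$, with the infimum over all estimators.

**Theorem 3.** *In both models, $M_n\ge\omega(\varepsilon_*)/2$ for every $n$, and $M_n\to\omega(\varepsilon_*)/2$. The limit is attained by a rank-based estimator.*

*Under replacement, put $\kappa_n=\{2\log(8/\alpha)/n\}^{1/2}$. The set*

$$\Theta_n=\{\theta\in\Theta:\ d(Q_n,P_\theta)\le\varepsilon+\kappa_n\}$$

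*contains the true parameter with probability at least $1-\alpha$. The interval spanned by $g(\Theta_n)$ has length at most $\omega(2\varepsilon+2\kappa_n)$, and its midpoint, with $\alpha=1/n$, attains the limit.*

The use of a modulus of continuity follows Donoho and Liu (1988) and Chen et al. (2018). Replacing total variation by a weaker, estimable distance can in general lose a constant factor. Theorem 2 shows that here nothing is lost.

**Corollary 1.** *On $\Theta=[0,1]\times\{1/2\}$, we have $d(\theta,\tilde\theta)=|\arcsin r-\arcsin\tilde r|/\pi$. For $\varepsilon_*\le1/2$, the limiting minimax errors for the latent $R^2$ and for AUC are, respectively,*

$$\tfrac12\sin(\pi\varepsilon_*),\qquad \pi^{-1}\arcsin\{2^{-1/2}\sin(\pi\varepsilon_*)\}.$$

Both results are proved in Appendix A.4.

### 4.2 The most robust cut

For small contamination, a simpler estimator is optimal and needs no value of $\varepsilon$. First compute the Quadrant estimate $\hat\theta$, and then cut again at $t^*(\hat\theta)$. Denote this Fisher-consistent functional by $T^*$.

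**Theorem 4.** *For every Fisher-consistent $T$, every $\theta\in(0,1)^2$ and every $h$,*

$$\gamma(T,P_{\theta,h})\ \ge\ \min_tS(t)\ =\ \gamma(T^*,P_{\theta,h}).$$

The competitor $T$ need not have an influence function. To locate the cut for AUC, we need the following fact. Its monotonicity part was observed numerically by Dey and Zipunnikov (2019).

**Lemma 2.** *For $0<r<1$, the function $A(r,p)$ is strictly convex in $p$ and symmetric about $1/2$. Hence $A_p<0$ for $p<1/2$.*

**Corollary 2.** *Let $0<r<1$. For either AUC or the latent $R^2$, the Quadrant estimator has minimal sensitivity if and only if $p=1/2$. If $p<1/2$, then $t^*\ge r\Delta>0$. For the latent $R^2$ and $p\le1/2$,*

$$t^*=\min(\Delta,\ r\Delta+sa_0),$$

*where $a_0$ is the unique solution of $a\,\Phi(s\Delta-ra)=r\,\phi(s\Delta-ra)$.*

These three results are proved in Appendix A.5.

The latent $R^2$ therefore has two regimes. With $x=\Delta\{(1-r)/(1+r)\}^{1/2}$, we have $t^*=\Delta$ exactly when $x\Phi(x)\le r\phi(x)$. This holds for $r$ above about $0.5$ when $p=0.3$, and above about $0.8$ when $p=0.1$. In that regime, the optimal table has as many subjects above the cut as there are cases.

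### 4.3 Quadrant AUC and Wilcoxon AUC

The ordinary, or Wilcoxon, AUC is the probability that a case outranks a control, with ties counted as one half and the orientation chosen to make it at least $1/2$. Without ties, the Kendall and Spearman versions of AUC coincide with it. Let $\gamma_W$, $\gamma_Q$ and $\gamma^*$ be the sensitivities of the Wilcoxon AUC, $T_0$ and $T^*$ for $g=A$.

**Theorem 5.** *For $\theta\in(0,1)^2$, we have $\gamma_W=1/\min(p,1-p)$, and the following hold.*

*(i) Always $\gamma^*<\gamma_W/\sqrt2$, and the constant cannot be improved.*

*(ii) If $p\neq1/2$ is fixed and $r\to1$, then $\gamma_Q\to\infty$ and $\gamma^*\to0$.*

*(iii) If $p\to0$ with $A=\Phi(z)\in(1/2,1)$ fixed, then $t^*\to\sqrt2z$ and*

$$\frac{\gamma_Q}{\gamma_W}\to\frac{e^{z^2/2}}{\sqrt2},\qquad \frac{\gamma^*}{\gamma_W}\to\frac{e^{-z^2/2}}{\sqrt2}.$$

The proof is in Appendix A.6. The first limit in (iii) exceeds one exactly when $z^2>\log2$. The reason for the failure is that a good predictor leaves very few cases below the overall median, so the Quadrant estimate rests on an almost empty cell.

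A mean-zero influence function has supremum norm between half its range and its range. The ratio of Quadrant to Wilcoxon gross-error sensitivities is therefore unbounded as well.

## 5. Numerical Illustration

In the NHANES mortality analysis of Dey and Zipunnikov (2019), the sample prevalence is about $0.1$ and the best predictor has a weighted AUC of about $0.8$. Table 1 evaluates (3) at that prevalence. Its entries are model calculations, not a reanalysis of the data.

| $r$ | Latent $R^2$ | AUC | $\gamma_W$ | $\gamma_Q$ | $\gamma^*$ | Percentile of optimal cut |
|---|---|---|---|---|---|---|
| 0.37 | 0.14 | 0.70 | 10 | 7.4 | 6.3 | 71 |
| 0.55 | 0.30 | 0.80 | 10 | 8.2 | 5.2 | 80 |
| 0.75 | 0.56 | 0.90 | 10 | 12.4 | 3.4 | 88 |

*Table 1. Sensitivities of three AUC estimators at $p=0.1$.*

Beyond first order, the Quadrant estimator can do much worse than the table suggests. Take $r=0.55$ and relabel the cases below the median as controls. This changes about $1.3\%$ of the population, and it makes the Quadrant estimates of both AUC and $R^2$ equal to one. By contrast, reaching any SGC distribution with $r=1$ requires changing at least the Bayes error rate $2B_{P_\theta}(1/2)$, which is about $9.8\%$.

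These are worst-case statements. They do not conflict with the simulations of Dey and Zipunnikov, which use one fixed outlier distribution.

## 6. Discussion

Under the SGC, a single $2\times2$ table is enough for optimal first-order robustness, but the cut must move towards the rarer class. At a fixed contamination level, the prevalence and the cost curve carry everything needed to attain the limiting minimax error.

The results have limitations. The uncontaminated population must follow the SGC, whereas the Wilcoxon AUC is consistent without a model. The estimator in Theorem 3 requires $\varepsilon$, and $T^*$ is shown to be optimal only to first order. We have also optimized bias alone, and variance matters when contamination is of order $n^{-1/2}$.

It would be useful to find the best combination of several cuts under a variance constraint. Cut estimators can be computed from single-participant survey weights, but their optimality under complex designs remains open. Finally, the construction behind Theorem 2 uses only the fact that two risk densities cross twice, which suggests extensions to other latent models.

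## Appendix: Technical Details and Proofs

Throughout, for $0<r<1$, the risk function is $\eta(v)=\Pr(Y=1\mid V=v)=\Phi\{(rv-\Delta)/s\}$. Thus $c=\eta(t)$.

### A.1 Proof of Lemma 1

By the orientation rule, we may assume that $h$ is increasing. Let $P=P_{\theta,h}$ and $\mathrm{TV}(Q,P)\le\varepsilon$. Let $\chi(X)$ be the indicator of the top fraction $q$ under $Q$, possibly fractional at one point. Then $Q\chi=q$ and $Q(Y\chi)=K_Q(q)$.

Since $X$ has no atoms under $P$ and $|P\chi-q|\le\varepsilon$,

$$P(Y\chi)=C(p,P\chi,r)=C(p,q,r)-c\,(Q-P)\chi+O(\varepsilon^2).$$

Hence $K_Q(q)-C(p,q,r)=(Q-P)\{(Y-c)\chi\}+O(\varepsilon^2)$. Also $p_Q-p=(Q-P)Y$. The implicit function theorem gives

$$T_t(Q)-g(\theta)=(Q-P)\big[m\{(Y-c)\chi-kY\}+g_pY\big]+o(\varepsilon), \tag{4}$$

uniformly in $Q$ and in $t$ in compact sets. Contamination by a point mass away from the cut gives (2).

At $(Y,\chi)=(0,0)$ and $(1,1)$, the bracket in (4) equals $0$ and $m(1-c-k)+g_p$. Its maximum is one of these. At $(0,1)$ and $(1,0)$, it equals $-mc$ and $-mk+g_p$, and its minimum is one of these. Its range therefore has length $S(t)$, so $\gamma\le S(t)$. Moving mass $\varepsilon$ from a minimizing cell to a maximizing cell, away from the cut, gives equality.

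As a function of $a$, $m$ is a positive multiple of $e^{a^2/2}$. Each of $c$, $1-c$, $k$ and $1-k$ is $\Phi$ of an affine function of $a$ with slope at most one in absolute value. Since $(\log\Phi)''>-1$, their products with $m$ are strictly log-convex. Thus $S$ is strictly convex, and $S\ge m/2\to\infty$ as $|t|\to\infty$. The minimizer is unique, and it is continuous in $\theta$ by convexity and the joint continuity of $S$. ∎

### A.2 Proof of Theorem 1

The first step is the tangent-line representation familiar from proper scoring rules (Savage, 1971), here without convexity. The second is a zero-counting argument of the kind used for Chebyshev systems (Karlin and Studden, 1966).

*Step 1: perturbing $h$.* For $u\in(0,1)$, put

$$F_y(u)=\psi\{y,\eta^{-1}(u)\},\qquad \ell(u)=uF_1(u)+(1-u)F_0(u).$$

Under $P_\theta$, the densities for $y=1$ and $y=0$ are $\phi\eta$ and $\phi(1-\eta)$. Along $h_\varepsilon$, their derivatives at $\varepsilon=0$ are $(w\phi\eta)'$ and $\{w\phi(1-\eta)\}'$. Write $W\{\eta(v)\}=w(v)\phi(v)$. Definition 4 gives

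$$\int_0^1\{\ell W'+(F_1-F_0)W\}\,du=0$$

for every smooth $W$ with compact support in $(0,1)$. So $\ell$ has a Lipschitz version with $\ell'=F_1-F_0$. Almost everywhere,

$$F_0=\ell-u\ell',\qquad F_1=\ell+(1-u)\ell'. \tag{5}$$

Let $I_y=[\operatorname{ess\,inf}F_y,\operatorname{ess\,sup}F_y]$. Suppose that an affine function $L$ agrees with $\ell$ at two distinct points of $(0,1)$. By (5),

$$\Big(\frac{\ell-L}{u}\Big)'=\frac{L(0)-F_0}{u^2},\qquad \Big(\frac{\ell-L}{1-u}\Big)'=\frac{F_1-L(1)}{(1-u)^2}.$$

Integrating between the two points shows that $L(y)$ is a weighted average of $F_y$. Hence

$$L(0)\in I_0,\qquad L(1)\in I_1. \tag{6}$$

*Step 2: perturbing $\theta$.* Each $\psi_t$ satisfies Definition 4. Indeed, if $q_\varepsilon=P_{\theta_\varepsilon,h_\varepsilon}(X>t)$, the expectation of $\psi_t$ along the path is a constant plus

$$m\{C(p_\varepsilon,q_\varepsilon,r_\varepsilon)-cq_\varepsilon-kp_\varepsilon\}+g_pp_\varepsilon,$$

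whose derivative at zero is that of $g(\theta_\varepsilon)$.

The function $\ell_t$ associated with $\psi_t$ is continuous, and affine on each side of $\eta(t)$. Its left piece, extended to $u=y$, takes the value of $\psi_t(y,\cdot)$ below the cut. Its right piece gives the value above the cut in the same way.

Put $j(v)=(\ell-\ell_t)\{\eta(v)\}$, a bounded Lipschitz function. Both influence functions have mean zero, so $Ej(V)=0$. Reparametrize the model by writing $\eta(v)=\Phi(\alpha_0+\alpha_1v)$. The derivatives of $\eta$ in $\alpha_0$ and $\alpha_1$ are $\eta'(v)/\alpha_1$ and $v\eta'(v)/\alpha_1$. Subtracting the conditions of Definition 4 for $\psi$ and $\psi_t$ therefore gives

$$Ej'(V)=E\{Vj'(V)\}=0.$$

Gaussian integration by parts now shows that $j$ is orthogonal to $1$, $v$ and $v^2$.

It follows that $j$ has at least three distinct zeros. Otherwise, some nonzero polynomial of degree at most two would have the sign of $j$ almost everywhere, contradicting orthogonality.

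*Step 3: moving the cut.* Let $E_-$ be the set of $t$ for which the value of $\psi_t(y,\cdot)$ below the cut lies in $I_y$ for both $y$. Define $E_+$ using the values above the cut. Both sets are closed.

For any $t$, two of the zeros of $j$ lie in $(-\infty,t]$ or two lie in $[t,\infty)$. One affine piece of $\ell_t$ then satisfies (6). Thus $E_-\cup E_+=\mathbb R$.

As $t\to\infty$, we have $m\to\infty$, $c\to1$ and $k,q,C\to0$. By (2), the value for controls above the cut tends to $-\infty$, so $E_+\ne\mathbb R$. As $t\to-\infty$, we have $m\to\infty$, $c\to0$, $k\to1$ and $C\to p$. The value for cases below the cut then tends to $-\infty$, so $E_-\neq\mathbb R$.

Both sets are therefore nonempty. Since $\mathbb R$ is connected, they intersect. ∎

### A.3 Proof of Theorem 2

We know that $\delta\le d\le\mathrm{TV}$. Suppose first that $0<\tilde r<r<1$. It suffices to construct transformations whose total variation distance is arbitrarily close to $\delta(P_\theta,P_{\tilde\theta})$.

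*Step 1: two crossings.* Let $f$ and $\tilde f$ be the densities of $\eta(V)$ and $\tilde\eta(V)$. On the probit scale, these are normal densities with variances $r^2/s^2>\tilde r^2/\tilde s^2$. Hence there are $u_1<u_2$ such that $f<\tilde f$ on $(u_1,u_2)$ and $f>\tilde f$ outside $[u_1,u_2]$.

At cost $x$, the Bayes rule cuts the risk at $x$. Therefore

$$D(x):=B_{P_{\tilde\theta}}(x)-B_{P_\theta}(x)=xN_0(x)+(1-x)N_1(x),$$

where

$$N_1(x)=\int_0^xu(\tilde f-f)\,du,\qquad N_0(x)=\int_x^1(1-u)(\tilde f-f)\,du.$$

Differentiation gives $D'=N_0-N_1$ and $D''=f-\tilde f$. The tangent to $D$ at $x$ is thus $u\mapsto uN_0(x)+(1-u)N_1(x)$.

*Step 2: choosing a cut.* Put $L_0(u)=u(p-\tilde p)_++(1-u)(\tilde p-p)_+$. This is the tangent to $D$ at $0$ if $p\ge\tilde p$, and at $1$ otherwise. Since $D$ is strictly convex near both endpoints, $D>L_0$ somewhere.

Take an optimal feasible pair and increase both coordinates by an arbitrarily small positive amount. Call the result $(e_0,e_1)$, and put $L_1(u)=ue_0+(1-u)e_1$. The ratio $(D-L_0)/(L_1-L_0)$ is continuous, at most one, positive somewhere, and nonpositive at both endpoints. Its maximum $\lambda\in(0,1]$ is therefore attained at an interior point $x$, where $L_0+\lambda(L_1-L_0)$ is tangent to $D$. Consequently,

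$$(p-\tilde p)_+<N_0(x)\le e_0,\qquad(\tilde p-p)_+<N_1(x)\le e_1. \tag{7}$$

Since $\int_0^1u(\tilde f-f)=\tilde p-p$ and $\int_0^1(1-u)(\tilde f-f)=p-\tilde p$, it follows that

$$\int_0^x(1-u)(\tilde f-f)<0<\int_0^xu(\tilde f-f),\qquad \int_x^1u(\tilde f-f)<0<\int_x^1(1-u)(\tilde f-f). \tag{8}$$

The two positive integrals force $u_1<x<u_2$.

*Step 3: constructing the transformation.* By (8), there is a weight $w_-(u)$, a combination of $u$ and $1-u$ with positive coefficients, such that $\int_0^xw_-(\tilde f-f)=0$. There is a similar weight $w_+$ on $(x,1)$. Define $\tau$ by

$$\int_0^{\tau(u)}w_-\tilde f=\int_0^uw_-f\quad(u\le x),\qquad \int_{\tau(u)}^1w_+\tilde f=\int_u^1w_+f\quad(u\ge x).$$

This is an increasing homeomorphism of $(0,1)$ that fixes $x$ and is continuously differentiable elsewhere.

On $(0,x)$, the difference $f-\tilde f$ is first positive and then negative. Hence $\int_0^uw_-(f-\tilde f)\ge0$, and $\tau(u)\ge u$ there. The same argument from the right endpoint gives $\tau(u)\le u$ on $(x,1)$.

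Take $\tilde h=h\circ\eta^{-1}\circ\tau^{-1}\circ\tilde\eta$, and compare the two distributions on the scale $u=\eta\{h^{-1}(X)\}$. The first has case and control densities $uf(u)$ and $(1-u)f(u)$. The second has densities $\tau\tilde f(\tau)\tau'$ and $(1-\tau)\tilde f(\tau)\tau'$. With $w=w_\pm$ as appropriate, $w(\tau)\tilde f(\tau)\tau'=w(u)f(u)$. The ratios of the second densities to the first are therefore

$$\frac{\tau/w(\tau)}{u/w(u)}\quad\text{for cases},\qquad \frac{(1-\tau)/w(\tau)}{(1-u)/w(u)}\quad\text{for controls}.$$

Now $u/w(u)$ increases and $(1-u)/w(u)$ decreases. The second distribution thus dominates the first on cases below $x$ and on controls above $x$, and is dominated by it elsewhere. By (7),

$$\mathrm{TV}(P_{\theta,h},P_{\tilde\theta,\tilde h})=N_1(x)+N_0(x)\le e_0+e_1.$$

*Step 4: the remaining parameters.* Let $d_0(\theta,\tilde\theta)$ be the infimum of $\mathrm{TV}(P_\theta,P_{\tilde\theta,\sigma})$ over increasing homeomorphisms $\sigma$ of $\mathbb R$. It is symmetric in its arguments. By Scheffé's lemma, $\theta\mapsto P_\theta$ is continuous in total variation on $[0,1]\times(0,1)$. Hence $d_0$, $d$ and $\delta$ are continuous.

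We have proved $d_0=d=\delta$ for $0<\tilde r<r<1$, so these equalities hold whenever $\tilde r\le r$. Symmetry gives $d_0=d$ everywhere. Taking $\tilde h=h\circ\sigma$ covers every $h$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

*Lower bound.* We may assume $\omega(\varepsilon_*)>0$. Choose $\theta,\tilde\theta$ attaining it, and let $\zeta>0$. Theorem 2 gives model distributions $P,\tilde P$ with these parameters and $v=\mathrm{TV}(P,\tilde P)\le\varepsilon_*+\zeta$.

Under replacement, mix each distribution with the other, using weight $\min(1/2,\varepsilon/v)$. Under Huber contamination, mix $P$ with $(\tilde P-P)^+/v$ and $\tilde P$ with $(P-\tilde P)^+/v$, using weight $\min\{\varepsilon,v/(1+v)\}$.

In both cases we obtain admissible $Q,\tilde Q$ with $\mathrm{TV}(Q,\tilde Q)\le\zeta$. The two risks of any estimator then sum to at least $(1-n\zeta)\omega(\varepsilon_*)$. Let $\zeta\to0$.

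*Upper bound.* Apply the Dvoretzky–Kiefer–Wolfowitz inequality $\Pr(\|F_n-F\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990) once for each label and each direction. With probability at least $1-\alpha$,

$$|(Q_n-Q)(Y=y,X\in I)|\le\kappa_n/2$$

for both $y$ and all half-lines $I$. On this event $(\kappa_n/2,\kappa_n/2)$ is feasible in both directions, so $d(Q_n,Q)\le\kappa_n$.

Under replacement, the triangle inequality gives the stated coverage. It also shows that $\Theta_n$ has $d$-diameter at most $2\varepsilon+2\kappa_n$. If $\Theta_n$ is empty, report any value in $g(\Theta)$. The midpoint estimator then has risk at most

$$\omega(2\varepsilon+2\kappa_n)/2+\alpha\,\omega(1).$$

Compactness and the continuity of $d$ make $\omega$ right-continuous. Taking $\alpha=1/n$ gives the limit.

Under Huber contamination, let $\Theta_n$ consist of those $\theta$ that admit a contaminated distribution within cost distance $\kappa_n$ of $Q_n$. This set depends only on ranks and labels, and it has the same coverage.

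To bound its diameter, let $Q=(1-\varepsilon)P+\varepsilon H$ and $\tilde Q=(1-\varepsilon)\tilde P+\varepsilon\tilde H$. Then

$$(1-\varepsilon)B_{\tilde P}\le B_{\tilde Q},\qquad B_Q(u)\le(1-\varepsilon)B_P(u)+\varepsilon\{u(1-p_H)+(1-u)p_H\}.$$

Also $(1-\varepsilon)(p_{\tilde P}-p_P)=p_{\tilde Q}-p_Q+\varepsilon(p_H-p_{\tilde H})$. So if $(e_0,e_1)$ is feasible for $(Q,\tilde Q)$, then

$$\big(e_0+\varepsilon(1-p_H),\ e_1+\varepsilon p_H\big)/(1-\varepsilon)$$

is feasible for $(P,\tilde P)$. The diameter of $\Theta_n$ is thus at most $(\varepsilon+2\kappa_n)/(1-\varepsilon)$, and we conclude as before. ∎

*Proof of Corollary 1.* Let $p=\tilde p=1/2$ and $r\ge\tilde r$. Since $2B_{P_\theta}(1/2)=\Pr(UV<0)=\arccos(r)/\pi$, feasibility at $u=1/2$ gives $d\ge(\arcsin r-\arcsin\tilde r)/\pi$. The difference $\eta(v)-\tilde\eta(v)$ has the sign of $v$, so $\mathrm{TV}(P_\theta,P_{\tilde\theta})$ equals this bound.

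Write $r=\sin x$ with $0\le x\le\pi/2$. For the latent $R^2$, the identity $\sin^2x-\sin^2\tilde x=\sin(x+\tilde x)\sin(x-\tilde x)$ gives $\omega(\varepsilon_*)=\sin(\pi\varepsilon_*)$.

For AUC, (1) becomes $A=1/2+(2/\pi)\arcsin(2^{-1/2}\sin x)$. Its derivative $(2/\pi)\cos x/(1+\cos^2x)^{1/2}$ decreases, so the largest increment starts at $x=0$. ∎

### A.5 Proofs of Theorem 4, Lemma 2 and Corollary 2

*Proof of Theorem 4.* Put $S^*=S(t^*)$. By (4) with $g=r$, the pilot estimate tends to $\theta$ uniformly as $\mathrm{TV}(Q,P_{\theta,h})\to0$. The uniformity of (4) in $t$ and the continuity of $t^*$ then give $\gamma(T^*,P_{\theta,h})\le S^*$.

For the lower bound, let $S_1,\dots,S_4$ be the convex functions in (3), in the order shown. At the minimizer of their maximum, there are weights $\lambda_i\ge0$ summing to one such that $\sum\lambda_iS_i(t)\ge S^*$ for all $t$, with equality at $t^*$. Put

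$$G(t)=\lambda_1c+\lambda_2(1-c)+\lambda_3k+\lambda_4(1-k),\qquad \nu=\lambda_4-\lambda_3,\qquad \rho=\frac{G(t^*)}{J(t^*)}>0.$$

Since $\sum\lambda_iS_i=g_rG/J+g_p\nu$, we have

$$g_r\rho+g_p\nu=S^*,\qquad \rho J(t)\le G(t)\quad\text{for all }t. \tag{9}$$

For $0<u<1$,

$$B_{P_\theta}(u)=\min_q\{(1-u)p+uq-C(p,q,r)\},$$

and the minimum occurs at the cut with $c=u$. Its derivatives in $r$ and $p$ are therefore $-J$ and $1-c-k$. Both extend by zero to $u=0,1$, jointly continuously in $(\theta,u)$.

Take $\theta_\varepsilon=(r-\varepsilon\rho,\ p-\varepsilon\nu)$. By (9), uniformly in $u$,

$$\begin{aligned}B_{P_{\theta_\varepsilon}}(u)-B_{P_\theta}(u)&=\varepsilon\{\rho J-\nu(1-c-k)\}+o(\varepsilon)\\&\le\varepsilon\{(\lambda_1+\lambda_4)u+(\lambda_2+\lambda_3)(1-u)\}+o(\varepsilon).\end{aligned}$$

Moreover $\lambda_1+\lambda_4\ge\nu_+$ and $\lambda_2+\lambda_3\ge(-\nu)_+$. Hence $\delta(P_\theta,P_{\theta_\varepsilon})\le\varepsilon+o(\varepsilon)$.

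Because $\rho>0$, Theorem 2 provides $h_\varepsilon$ with $\mathrm{TV}(P_{\theta,h},P_{\theta_\varepsilon,h_\varepsilon})\le\varepsilon+o(\varepsilon)$. By (9), every Fisher-consistent functional differs by $\varepsilon S^*+o(\varepsilon)$ between these two distributions. ∎

*Proof of Lemma 2.* Put $\beta=r/(2-r^2)^{1/2}\in(0,1)$, so that $E\{\Phi(V)\mid U\}=\Phi(\beta U)$. Equation (1) is equivalent to

$$A-1/2=E\{\Phi(\beta U)\mid U>\Delta\}-E\{\Phi(\beta U)\mid U\le\Delta\}. \tag{10}$$

With $x=1-p$ and $L(w)=\Phi\{\beta\Phi^{-1}(w)\}$, the right side equals

$$\int_0^1\{L(xw+1-w)-L(xw)\}\,dw=\int_0^1\!\int_0^{1-w}L'(xw+v)\,dv\,dw.$$

Now $L''\{\Phi(u)\}=(2\pi)^{1/2}\beta(1-\beta^2)\,u\,e^{(2-\beta^2)u^2/2}$ is strictly increasing. So $L'$ is strictly convex, and hence $A$ is strictly convex in $p$. Changing the signs of $U$ and $V$ gives the symmetry. ∎

*Proof of Corollary 2.* At $p=1/2$, both targets have $g_p=0$. Then $S$ is even and $t^*=0$.

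For $p<1/2$, both targets have $g_p\le0$. On $t\le r\Delta$ we have $k\ge1/2$ and $c<1/2$, so $S=\max\{m(1-c),mk-g_p\}$. Each of $m$, $1-c$ and $k$ strictly decreases there, and so $t^*\ge r\Delta>0$. The case $p>1/2$ is symmetric.

For $g=r^2$, we have $S=m\,\Phi\{\max(|a|,|b|)\}$. On $t\ge\Delta$ this is $m\Phi(a)$, which increases. On $[r\Delta,\Delta]$ it is $m\Phi(b)$, whose logarithmic derivative in $a$ is $a-r\phi(b)/\Phi(b)$. This derivative is strictly increasing, is negative at $a=0$, and vanishes at $a_0$. ∎

### A.6 Proof of Theorem 5

By symmetry, assume that $p\le1/2$ and $h$ is increasing. The Wilcoxon AUC is a bounded quadratic functional divided by $p_Q(1-p_Q)$. It therefore equals $A+(Q-P)\psi_W+O\{\mathrm{TV}(Q,P)^2\}$, where

$$\psi_W(1,x)=\frac{P(X<x\mid Y=0)-A}{p},\qquad \psi_W(0,x)=\frac{P(X>x\mid Y=1)-A}{1-p}.$$

The range of $\psi_W$ has length $1/p$, which gives $\gamma_W$.

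Differentiating (1) in $r$ gives

$$pm=\frac{s}{(2-r^2)^{1/2}(1-p)}\cdot\frac{\phi(\beta\Delta)}{\phi(a)}. \tag{11}$$

Put $\xi=E\{\Phi(\beta U)\mid U>\Delta\}-1/2$ and $\xi_0=\Phi(\beta\Delta)-1/2$. By (10), $A-1/2=\xi/(1-p)$. Since $\partial(p\xi)/\partial p=\xi_0$,

$$p|A_p|=-pA_p=\frac{(1-2p)(\xi-\xi_0)-p\xi_0}{(1-p)^2}. \tag{12}$$

*Part (i).* The normal mean residual life is decreasing and $\Delta\ge0$, so

$$0\le\xi-\xi_0\le\beta\phi(0)E(U-\Delta\mid U>\Delta)\le\beta/\pi. \tag{13}$$

Concavity of $\Phi$ on $[0,\infty)$ gives $\xi_0\ge\beta(1-2p)/2$. Thus (12) yields

$$p|A_p|\le\frac{\beta(1-2p)(1/\pi-p/2)}{(1-p)^2}\le\frac{1-2p}{\pi(1-p)}\le\frac{1-2p}{2\sqrt2(1-p)}.$$

Cut at $t=r\Delta$. Then $a=0$, $k=1/2$ and $p\le c\le1/2$. By (11), $pm<1/\{\sqrt2(1-p)\}$. Hence both $pm\max(c,1-c)$ and $pm/2+p|A_p|$ are less than $1/\sqrt2$, so $pS(r\Delta)<1/\sqrt2$. Sharpness follows from (iii) by letting $z\to0$.

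*Part (ii).* At $t=0$, $a=-r\Delta/s$. By (11), $S(0)\ge m/2\to\infty$ as $r\to1$.

At $t=\Delta$, we have $a\to0$ and $m\to0$. Also $\xi\to(1-p)/2$ and $\xi_0\to1/2-p$, so (12) gives $A_p\to0$. Therefore $\gamma^*\le S(\Delta)\to0$.

*Part (iii).* As $p\to0$, the normal mean residual life at $\Delta$ tends to zero, so $\xi-\xi_0\to0$ by (13). Since $\xi\to\Phi(z)-1/2$, we obtain $\beta\Delta\to z$. Hence $r\to0$ and $r\Delta\to\sqrt2z$. By (12), $pA_p\to0$.

For fixed $t$, we have $c\to0$ and $m(1-c)\le S(t)\le m+|A_p|$. Equation (11) then gives

$$pS(t)\to\frac{\phi(z)}{\sqrt2\,\phi(t-\sqrt2z)}.$$

These functions are convex, and their limit is strictly convex and tends to infinity at both ends. Their minimizers and minima therefore converge. Evaluating the limit at $t=0$ and $t=\sqrt2z$ completes the proof. ∎
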